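# How many gradient differences does a stable band or mesh Hessian estimate need?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A symmetric matrix of order $n$ and half-bandwidth $b$ is determined by $b+1$ matrix-vector products, through a recurrence that accumulates errors. We find the cost of removing this accumulation. Suppose that $b+1+q$ products are allowed, where $0\le q\le b+1$ and $n\ge 2b+2$. Then the least condition number of the recovery is of order $\min\{n/(b+1),(b+1)/q\}$. So is the least factor by which the mean square Frobenius error can exceed that of the best band approximation. The latter bound holds for all adaptive randomized methods, and explicit directions attain both. For sparsity patterns of subexponential growth, we prove that one product more than the algebraic minimum gives a condition number bounded independently of $n$. For a $(2s+1)$-point stencil on large cubes, such a bound needs exactly $s+2$ products.

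**Keywords:** truncated Newton method, band preconditioners, gradient differences, sparse Hessian estimation, lower bounds.

## 1 Introduction

Let $G$ be the Hessian matrix of a function $F:R^n\to R$ with gradient $g$. A matrix-free Newton method sees $G$ only through the differences

$$Gv\approx\frac{g(x+\varepsilon v)-g(x)}{\varepsilon}.$$

Lukšan and Vlček [11] build a tridiagonal preconditioner from two such differences. Its off-diagonal elements come from a recurrence that runs through the whole matrix, so an error in one row can reach all later rows. They also show that the result can be indefinite for a diagonally dominant positive definite $G$. We ask whether better directions can prevent this behaviour, and how much each additional difference helps.

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_\infty$ for the maximum absolute row sum. A *pattern* is a graph on $\{1,\dots,n\}$. Let $\mathcal S$ be the space of symmetric matrices whose off-diagonal nonzeros lie on its edges, and let $\Pi$ be the orthogonal projection onto $\mathcal S$. The directions are the columns of $V\in R^{n\times p}$, whose rows are denoted by $u_i^T$. The measurement operator on $\mathcal S$ and its adjoint are

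$$R_VT=TV,\qquad R_V^*Z=\tfrac12\Pi(ZV^T+VZ^T). \tag{1}$$

We measure stability in two ways.

The first is the *condition number* $\kappa(V)=\sigma_{\max}/\sigma_{\min}$ of $R_V$, which is infinite if $R_V$ is not injective. It describes errors in the differences. If $TV$ is known with an error of norm at most $\eta$, the best possible worst-case error in $T$ is $\eta/\sigma_{\min}$. Taking $T=I$ and $T=e_ie_i^T$ gives

$$\|V\|^2/n\le\sigma_{\max}^2,\qquad \sigma_{\min}\le\|u_i\|\le\sigma_{\max}. \tag{2}$$

The second describes the effect of elements outside the pattern. A method may compute $p$ exact products $Gv$, choosing the directions randomly and adaptively, and must return $\hat T\in\mathcal S$. It has *factor* $\gamma$ if

$$\mathbb E\|G-\hat T\|^2\le\gamma\,\|G-\Pi G\|^2 \tag{3}$$

for every symmetric $G$.

The closest earlier work is the following.

- Powell and Toint [13] introduced substitution methods, which need $b+1$ differences for half-bandwidth $b$, and studied their error growth. Direct methods based on column partitions need $2b+1$ differences for large $n$ [6]. Substitution along two-colored trees is analysed in [5], and stencils in [7]. Colorings without long two-colored paths are studied in [9].
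- Such estimates serve as preconditioners in [10], [11] and, under the name of probing, in [4].
- Amsel et al. [2] obtain, for a band, the factor $1+(2b+1)/(p-2b-2)$ when $p\ge2b+3$. They prove this optimal in order as the factor tends to one. Their bounds do not cover $b+1\le p\le2b$, where recovery must use symmetry.
- Musco and Ramesh [12] determine the number of products for general patterns, without symmetry, up to a logarithmic factor at fixed accuracy.

Our main result settles the missing range for bands. Throughout, $m/0=p/0=\infty$.

**Theorem 1** *Let $\mathcal S$ consist of the symmetric matrices with half-bandwidth $b\ge1$. Set $m=b+1$ and $p=m+q$, where $0\le q\le m$ and $n\ge2m$, and let*

$$\Lambda=\min\{n/m,\ m/q\}.$$

*There is an absolute constant $c>0$ such that:*

*(a) Every $V\in R^{n\times p}$ has $\kappa(V)\ge c\Lambda$, and an explicit $V$ has $\kappa(V)\le6\Lambda$.*

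*(b) Every method using $p$ products has $\gamma\ge c\Lambda$, even if (3) is required only for positive definite $G$. An explicit nonadaptive method has $\gamma\le24\Lambda$.*

Thus every tridiagonal estimate from two differences has a factor of order at least $n$. The directions of [11], with random signs, attain this order. For any bandwidth, one extra difference removes the dependence on $n$, and $q$ extra differences improve on one by no more than a factor of order $q$.

Section 2 proves Theorem 1 and applies it to positive definiteness. Section 3 shows that one extra difference suffices on every pattern of subexponential growth, including patterns whose minimal directions do not come from a coloring.

## 2 Band estimates based on few gradient differences

We keep the notation and assumptions of Theorem 1, and begin with the construction. Give the index $i$ the color

$$\phi(i)=\bigl(i+q\lfloor i/p\rfloor\bigr)\bmod p, \tag{4}$$

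and let the columns of $V$ be the indicator vectors of the $p$ colors. For $b=1$ and $q=0$, these are the directions of [11] with equal differences.

**Theorem 2** *Let $V$ be given by (4), and set $\ell=2\min\{\lceil n/m\rceil,\lceil p/q\rceil\}$, so that $\ell\le6\Lambda$. Then $\kappa(V)\le\ell$. Moreover, $R_V$ has a left inverse $\mathcal L$ with the following property. If $D$ is diagonal with independent uniformly random signs, the estimate*

$$\hat T=D\,\mathcal L(DGDV)\,D \tag{5}$$

*has factor at most $4\ell$, and for every choice of signs*

$$\|\hat T-G\|_2\le2b\ell\,\|G-\Pi G\|_\infty. \tag{6}$$

**Proof** (a) A color $\alpha$ occurs once among $tp,\dots,tp+p-1$, at the offset $(\alpha-tq)\bmod p$. If this offset is at least $q$, the next occurrence is at distance $p-q=m$. Otherwise it is at distance $2p-q\ge2m$. Hence a run of occurrences spaced by $m$ has at most $\ell/2$ members.

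Adjacent indices have different colors, and each index has at most one neighbor of a given color on each side. The components of the subgraph induced by two colors are therefore increasing paths $i_1<\dots<i_r$. Since $i_{j+2}-i_j\le2b<2m$, each color in such a path belongs to one run. Thus $r\le\ell$.

(b) Let $Y=TV$ with $T\in\mathcal S$. Then $T_{ii}=Y_{i,\phi(i)}$. On a path as in (a), put $\beta_j=T_{i_ji_{j+1}}$ and $\beta_0=\beta_r=0$. The element of $Y$ in row $i_j$ and in the column of the other color of the path is

$$\eta_j=\beta_{j-1}+\beta_j. \tag{7}$$

Different paths involve different elements of $T$ and of $Y$. The Gram matrix of (7) is $\mathrm{tridiag}(1,2,1)$, and each $\beta_j$ occurs twice in $T$. So the singular values of $R_V$ are $1$ and the numbers $\sqrt2\sin(\pi j/2r)$, $1\le j<r$. They lie in $[\sqrt2/\ell,\sqrt2]$, which gives $\kappa(V)\le\ell$.

Let $\mathcal L$ read off the diagonal and compute $\beta_j=\eta_j-\beta_{j-1}$ for $1\le j<r$.

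(c) Put $E=G-\Pi G$ and $D=\mathrm{diag}(\delta_i)$. For any left inverse $\mathcal L$,

$$D(\hat T-\Pi G)D=\sum_{i<j}\delta_i\delta_jE_{ij}\,\mathcal L\bigl((e_ie_j^T+e_je_i^T)V\bigr). \tag{8}$$

The argument of $\mathcal L$ has two nonzero elements, both equal to one. Each of them produces a matrix of squared norm at most $2(\ell-1)$. The random variables $\delta_i\delta_j$, $i<j$, are orthonormal, so

$$\mathbb E\|\hat T-\Pi G\|^2\le4(\ell-1)\|E\|^2.$$

Adding $\|E\|^2$ proves the bound on the factor.

Finally, every element of $DEDV$ is at most $\|E\|_\infty$ in absolute value. Hence $\|\hat T-\Pi G\|_\infty\le(1+2b(\ell-1))\|E\|_\infty$, and (6) follows by symmetry of the matrices. □

**Example 1** For $b=2$ and $q=1$, the colors of $i=1,2,\dots$ are

$$1\,2\,3\ \mid\ 1\,2\,3\,0\ \mid\ 2\,3\,0\,1\ \mid\ 3\,0\,1\,2\ \mid\ 0\,1\,2\,3\ \mid\ \dots$$

Four differences thus recover a pentadiagonal matrix with $\kappa(V)\le8$ for every $n$.

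The lower bounds rest on the identity $R_V^*(VA)=0$, valid for every skew-symmetric $A$. These are the trivial motions of rigidity theory [15]. We let $A$ vary slowly along the band and compare the resulting almost null vectors with the number of redundant equations. A similar count is used for soft modes of elastic networks in [16].

The difficulty is that the rows of $V$ may have very different sizes and directions, so a linear variation of $A$ does not suffice. We use increments adapted to the local Gram matrices of $V$.

**Theorem 3** *There is an absolute constant $C$ with the following property. If $\Lambda\ge160$, $V\in R^{n\times p}$ and $\nu^2=\|V\|^2/n$, then at least $nm/(5\Lambda)$ singular values of $R_V$ are at most $C\nu/\Lambda$.*

**Proof** We first prove a statement about one segment of the band.

*Claim. Let $k\ge1$ be an integer, $L=4k$, $n=(L+1)m$, $(L+1)q\le m/32$ and $\|V\|^2\le n$. Then at least $m^2/40$ singular values of $R_V$ are at most $\epsilon=36/k$.*

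Let $s$ be the number of such singular values, and suppose that $s<m^2/40$. Let $\mathcal Y$ be the span of the left singular vectors whose singular values exceed $\epsilon$. Since $\dim\mathcal S=nm-\binom m2$, we have

$$\operatorname{codim}\mathcal Y=nq+\tbinom m2+s,\qquad \|R_V^*Z\|\ge\epsilon\|Z\|\quad\text{for } Z\in\mathcal Y. \tag{9}$$

(a) *Local operators.* Split $V$ into consecutive blocks $V_0,\dots,V_L$ of $m$ rows, and put $M_t=V_t^TV_t$. On the space of skew-symmetric $p\times p$ matrices, of dimension $d=\binom p2$, define

$$Q_tA=\tfrac12(M_tA+AM_t).$$

This operator is self-adjoint, and $\langle A,Q_tA\rangle=\|V_tA\|^2$. Its eigenvalues are $(\mu_i+\mu_j)/2$, $i<j$, where the $\mu_i$ are the eigenvalues of $M_t$.

Let $j_t$ of the $m$ singular values of $V_t$ be at most $\epsilon$. Consider the symmetric matrices supported in the $t$-th diagonal block whose range lies in the corresponding left singular subspace. They belong to $\mathcal S$ and satisfy $\|TV\|\le\epsilon\|T\|$. Different blocks give orthogonal matrices with orthogonal images. Therefore $\sum_t j_t(j_t+1)/2\le s$.

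Let $\mathcal N_t$ be the span of the eigenvectors of $Q_t$ with eigenvalues at most $\epsilon^2/2$. Its dimension is at most $\binom{q+j_t}2\le q^2+j_t^2$, so

$$\sum_t\dim\mathcal N_t\le(L+1)q^2+2s.$$

Also $\bar Q=\sum_tQ_t$ has trace $(p-1)\|V\|^2/2\le(L+1)d$. The span $\mathcal N$ of its eigenvectors with eigenvalues above $8(L+1)$ thus has dimension at most $d/8$.

(b) *The test matrix.* For skew-symmetric $A_0$ and $B$ and for $1\le t\le L$, put

$$P_t=Q_{t-1}+Q_t,\qquad X_t=P_t^+B,\qquad A_t=A_{t-1}+X_t,$$

where $+$ in the superscript denotes the pseudoinverse. Let $Z$ have the row blocks $V_tA_t$, $0\le t\le L$. It depends linearly on $(A_0,B)$. We require

$$A_0\perp\mathcal N_0,\qquad B\perp\mathcal N,\qquad B\perp\mathcal N_t\ \ (0\le t\le L),\qquad Z\in\mathcal Y.$$

The number of these linear conditions is at most

$$\tfrac98d+(L+1)(2q^2+mq)+5s<\tfrac98d+\tfrac7{32}m^2\le2d,$$

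because $q\le m$ and $d\ge\binom m2\ge m^2/4$. So they have a nonzero solution.

If $B=0$, then $Z=VA_0$ and $R_V^*Z=0$. By (9), $Z=0$. Then $A_0\in\ker Q_0\subset\mathcal N_0$, and so $A_0=0$. Hence $B\ne0$, and we scale to $\|B\|=1$. Since $B$ lies in the range of every $Q_t$, we have $P_tX_t=B$.

(c) *An upper bound for $\|R_V^*Z\|$.* The block $(t',t)$ of $ZV^T+VZ^T$ is $V_{t'}(A_{t'}-A_t)V_t^T$. It vanishes for $t'=t$ and lies outside the band for $|t'-t|\ge2$.

Let $W$ be $V_{t-1}$ stacked on $V_t$. In an orthonormal eigenbasis of $W^TW=M_{t-1}+M_t$, with eigenvalues $\mu_i$, we get

$$2\|V_{t-1}X_tV_t^T\|^2\le\|WX_tW^T\|^2=\sum_{i,j}\mu_i\mu_j(X_t)_{ij}^2\le\sum_{i,j}\Bigl(\frac{\mu_i+\mu_j}2\Bigr)^2(X_t)_{ij}^2=\|P_tX_t\|^2=1.$$

Consequently,

$$\|R_V^*Z\|^2\le\tfrac12\sum_{t=1}^L\|V_{t-1}X_tV_t^T\|^2\le k. \tag{10}$$

(d) *Reduction to a scalar sequence.* Put $y_t=\langle A_t,B\rangle$ and $h_t=y_t-y_{t-1}=\langle B,P_t^+B\rangle>0$. Since $P_t\succeq Q_t$ and $B\perp\mathcal N_t$,

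$$h_t\le\langle B,Q_t^+B\rangle\le2/\epsilon^2=k^2/648. \tag{11}$$

On the other hand, $h_t\ge1/\langle B,P_tB\rangle$, and

$$\sum_t\langle B,P_tB\rangle\le2\langle B,\bar QB\rangle\le16(L+1)\le80k.$$

By the Cauchy–Schwarz inequality, any $k$ of the numbers $h_t$ have sum at least $k/80$.

Put $a_t=\|V_{t-1}A_{t-1}\|^2+\|V_tA_t\|^2$, so that $\sum_ta_t\le2\|Z\|^2$. The number

$$\xi_t=\langle A_{t-1},Q_{t-1}X_t\rangle+\langle A_t,Q_tX_t\rangle=y_{t-1}+\langle X_t,Q_tX_t\rangle$$

lies in $[y_{t-1},y_t]$. Since $\langle X_t,P_tX_t\rangle=h_t$, the Cauchy–Schwarz inequality gives

$$\xi_t^2\le a_th_t. \tag{12}$$

(e) *A lower bound for $\|Z\|$.* The scalar facts in (d) are preserved when the order is reversed and the signs of $y_t$ and $\xi_t$ are changed. We may therefore assume $y_{2k}\ge0$. Then $y_{3k}\ge k/80$.

Call a step $t\in\{3k+1,\dots,4k\}$ *long* if $h_t>y_{t-1}$, and *short* otherwise. Each long step more than doubles $y$. If there were at least $k/2$ long steps, the last one would have

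$$h_t>2^{k/2-1}k/80\ge k^2/320,$$

contrary to (11). So at least $k/2$ steps are short. For a short step, $y_t\le2y_{t-1}$, and (12) gives

$$a_t\ge\frac{y_{t-1}y_t}{2h_t}=\frac12\Bigl(\frac1{y_{t-1}}-\frac1{y_t}\Bigr)^{-1}.$$

The differences in parentheses are positive and have sum at most $1/y_{3k}\le80/k$. Hence

$$2\|Z\|^2\ge\sum_ta_t\ge\frac12\Bigl(\frac k2\Bigr)^2\frac k{80}=\frac{k^3}{640}.$$

Now (9) gives $\|R_V^*Z\|^2\ge1296k/1280>k$, which contradicts (10). The Claim is proved.

(f) *The whole band.* Take $k=\lfloor\Lambda/160\rfloor\ge\Lambda/320$ and $n'=(4k+1)m$. Then $n'\le n$ and $(4k+1)q\le m/32$. Choose $K=\lfloor n/n'\rfloor\ge n/(2n')$ disjoint intervals of $n'$ indices.

On at least $K/2$ of these intervals, the rows of $V$ have total squared norm at most $4\nu^2n'$. By the Claim and scaling, each such interval supports a subspace of $\mathcal S$ of dimension at least $m^2/40$ on which $\|TV\|\le(72\nu/k)\|T\|$. These subspaces are mutually orthogonal, as are their images. Their total dimension is at least

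$$Km^2/80\ge nm/(800k)\ge nm/(5\Lambda).$$

The Courant–Fischer theorem completes the proof. □

If $V^TV=I$, we define on symmetric matrices the orthogonal projection

$$\Phi_VG=G-(I-VV^T)G(I-VV^T).$$

The matrices $GV$ and $\Phi_VG$ determine each other, and

$$(\Phi_VG)V=GV,\qquad\|\Phi_VG\|^2\le2\|GV\|^2. \tag{13}$$

**Proof of Theorem 1** The upper bounds are in Theorem 2. Since $\kappa\ge1$ and $\gamma\ge1$, we may assume $\Lambda\ge160$. The lower bound in (a) then follows from Theorem 3 and (2).

For (b), we may assume that the method uses exactly $p$ orthonormal directions, so that $\nu^2=p/n$. Let $\tau=\Lambda/(C\nu)$, with $C$ from Theorem 3, and take

$$G=\lambda I+T_0+N.$$

Here $T_0/\tau$ is standard Gaussian in $\mathcal S$, and $N$ is an independent standard Gaussian in the space of all symmetric matrices. Choose $\lambda$ so large that the event $\Omega$ that $G$ is positive definite has probability at least $23/24$.

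Condition on the random choices of the method and on all answers. Each direction is determined by the earlier answers, so each step conditions a Gaussian vector on the value of a linear map that is already known. By induction, the conditional law is the same as for directions fixed in advance (compare [14]). Thus $T_0$ is conditionally Gaussian, and by (13) its covariance satisfies

$$\Sigma=(\tau^{-2}I+\Pi\Phi_V\Pi)^{-1}\succeq(\tau^{-2}I+2R_V^*R_V)^{-1}.$$

Theorem 3 and $p\le2m$ give

$$\operatorname{tr}\Sigma\ge\frac{nm}{5\Lambda}\cdot\frac{\tau^2}3\ge\frac{n^2\Lambda}{30C^2}.$$

Put $\Xi=\|\hat T-\lambda I-T_0\|^2$. Conditionally, $\Xi$ is the squared norm of a Gaussian vector, so $\mathbb E\,\Xi\ge\operatorname{tr}\Sigma$ and $\mathbb E\,\Xi^2\le3(\mathbb E\,\Xi)^2$.

With probability at least $1/2$, the conditional probability that $\Omega$ fails is at most $1/12$. In that case the Cauchy–Schwarz inequality shows that the conditional mean of $\Xi1_\Omega$ is at least $\frac12\operatorname{tr}\Sigma$. Unconditionally, therefore,

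$$\mathbb E[\Xi1_\Omega]\ge n^2\Lambda/(120C^2).$$

On the other hand, $\Xi\le2\|\hat T-G\|^2+2\|N\|^2$ and $\|G-\Pi G\|\le\|N\|$. Applying (3) on $\Omega$ yields

$$\mathbb E[\Xi1_\Omega]\le(2\gamma+2)\,\mathbb E\|N\|^2\le4\gamma n^2.$$

Hence $\gamma\ge\Lambda/(480C^2)$. □

We now return to positive definiteness. Let $p=m$ and let $R_V$ be injective. Then $V$ has rank $m$, and the matrices $Y$ with $V^TY$ symmetric form a space of dimension $nm-\binom m2=\dim\mathcal S$. So for every symmetric $G$, exactly one band matrix $T_V(G)$ satisfies $T_V(G)V=GV$. The preconditioner of [11], with exact products, is of this form.

The next theorem extends Example 1 of [11]: no choice of minimal directions and no fixed margin of diagonal dominance guarantees a positive definite result.

**Theorem 4** *(a) Let $p=m$ and $n\ge160m$, and let $R_V$ be injective. There is a symmetric $G$ with*

$$\|G-I\|_\infty\le C'm^{3/2}/\sqrt n$$

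*such that $T_V(G)$ has a negative eigenvalue. Here $C'$ is an absolute constant.*

*(b) Let $p=m+1$. For every $n\ge2m$, the estimate (5) is positive definite whenever*

$$\lambda_{\min}(G)>4b(b+2)\,\|G-\Pi G\|_\infty.$$

**Proof** (a) The matrix $T_V(G)$ depends only on the range of $V$, so assume $V^TV=I$. Theorem 3 provides $T\in\mathcal S$ with $\|T\|_2=1$ and

$$\|TV\|\le C(m/n)^{3/2}\|T\|\le Cm^{3/2}/n.$$

After a change of sign, $T$ has the eigenvalue $1$. Put $G=I-2\Phi_VT$. By (13), $T_V(G)=I-2T$, which has the eigenvalue $-1$. Moreover,

$$\|G-I\|_\infty\le\sqrt n\,\|G-I\|\le2\sqrt{2n}\,\|TV\|.$$

(b) This follows from (6), since $\ell\le2(b+2)$. □

## 3 Estimates for mesh patterns

Let $\rho(H)$ be the least $p$ for which some $R_V$ is injective on the pattern $H$. The differential of $V\mapsto\Pi(VV^T)$ is $2R_V^*$, so $\rho(H)$ is the rank of the graph studied by Gross and Sullivant [8].

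Injectivity is the nonvanishing of a polynomial with integer coefficients. It therefore holds for every $V$ with $\rho(H)$ columns whose elements are algebraically independent over the rationals. It also passes to induced subgraphs.

Fix a function $f$ with $f(r)^{1/r}\to1$. We say that $H$ has *growth $f$* if every ball $B_r(a)$ in the graph distance has at most $f(r)$ vertices. Bands of fixed width, stencils and quasi-uniform meshes have polynomial growth. Put $\Delta=f(1)$. Every row of a matrix in $\mathcal S$ has at most $\Delta$ nonzeros, so $\rho(H)\le\Delta$.

**Theorem 5** *There are constants $r_0$ and $K$, depending only on $f$, with the following property. Every pattern $H$ of growth $f$ admits a matrix $V$ with $\rho(H)+1$ columns such that:*

*(i) row $a$ of any $T\in\mathcal S$ is a linear function of the rows of $TV$ indexed by $B_{r_0}(a)$;*

*(ii) $\kappa(V)\le K$;*

*(iii) the estimate (5) with $\mathcal L=R_V^+$ has factor at most $1+K^2$.*

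The rank bound in part (b) of the proof is a form of Amitsur's lemma on locally linearly dependent operators [1], [3].

**Proof** Choose $r_0$ with $(1+\Delta^{-2})^{r_0}>f(r_0)$. Color the vertices greedily with $f(2r_0+2)$ colors, so that distinct vertices within distance $2r_0+2$ get different colors. Assign to the colors fixed vectors in $R^{\rho(H)+1}$ whose coordinates are jointly algebraically independent. Let $u_i$ be the vector of the color of $i$.

(a) Suppose that (i) fails at $a$. Then some $T\in\mathcal S$ has a nonzero row $a$, while the rows of $TV$ in $B_{r_0}(a)$ vanish. Restrict $H$ and $V$ to $B_{r_0+1}(a)$. All elements of $V=[V_0,w_0]$, where $w_0$ is the last column, are now algebraically independent. In particular, $R_{V_0}$ is injective.

The existence of $T$ is an inequality between the ranks of two matrices over the field generated by the elements of $V$. It remains true when $w_0$ is replaced by a vector $w$ of indeterminates. Clearing denominators, we obtain a polynomial map $w\mapsto T(w)\in\mathcal S$ whose row $a$ is not identically zero and which satisfies

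$$(T(w)V_0)_i=0,\qquad(T(w)w)_i=0\qquad\text{for all } i\in B_{r_0}(a). \tag{14}$$

Let $\mathcal W$ be the real span of the values $T(w)$. Let $U_r$ be the set of $i\in B_r(a)$ for which row $i$ of $T(w)$ is not identically zero. Write $T_r(w)$ and $\mathcal W_r$ for the restrictions of $T(w)$ and $\mathcal W$ to the rows in $U_r$.

(b) Fix $r<r_0$. Differentiating $T_r(w)w=0$ gives

$$T_r(w)e_j=-\frac{\partial T_r(w)}{\partial w_j}\,w.$$

The partial derivatives belong to $\mathcal W_r$. Thus all columns of $T_r(w)$ lie in $\{Sw:S\in\mathcal W_r\}$, and $\operatorname{rank}T_r(w)\le\dim\mathcal W_r$.

For generic $w$, no row of $T_r(w)$ is zero. The supports of a basis chosen among its columns must then cover $U_r$. Each column has at most $\Delta$ nonzeros, so

$$|U_r|\le\Delta\dim\mathcal W_r. \tag{15}$$

(c) By symmetry, the rows in $U_r$ of any $S\in\mathcal W$ are supported in $U_{r+1}$. Suppose that $S$ also vanishes on $U_r\times(U_{r+1}\setminus U_r)$. Its principal submatrix on $U_r$, padded with zeros, then belongs to $\mathcal S$ and annihilates $V_0$ by (14). So this submatrix is zero.

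An element of $\mathcal W_r$ is therefore determined by its entries on $U_r\times(U_{r+1}\setminus U_r)$, which gives

$$\dim\mathcal W_r\le\Delta\,|U_{r+1}\setminus U_r|.$$

Together with (15), this yields $|U_{r+1}|\ge(1+\Delta^{-2})|U_r|$. Since $|U_0|=1$, we get $|U_{r_0}|>f(r_0)$, a contradiction. This proves (i).

(d) The linear function in (i) can be chosen to depend only on the colored rooted graph induced on $B_{r_0+1}(a)$ and on $\rho(H)\le\Delta$. There are finitely many possibilities, so these functions have norms bounded by a constant $C_f$. Summing over $a$ gives

$$\|T\|^2\le C_f^2f(r_0)\|TV\|^2.$$

Also $\|TV\|^2\le\Delta\max_i\|u_i\|^2\|T\|^2$. This proves (ii).

Finally, by (2), each matrix $R_V^+((e_ie_j^T+e_je_i^T)V)$ has squared norm at most $2K^2$. Hence (8) gives (iii). □

The extra direction cannot be saved when almost none of the equations are redundant.

**Theorem 6** *Fix $p\ge2$. Consider a sequence of patterns of growth $f$ with $n\to\infty$ and $\dim\mathcal S\ge pn-o(n)$. Then the infimum of $\kappa(V)$ over $V\in R^{n\times p}$ tends to infinity.*

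**Proof** Suppose that $\kappa(V)\le K$ along a subsequence, and scale to $\sigma_{\max}=1$. By (2), $1/K\le\|u_i\|\le1$. Put $\theta=1/(\Delta K^2)$ and choose $r$ with $(1+\theta)^r\ge K^2f(r)$.

Around any vertex there is a radius $k<r$ such that

$$\sum_{j\in B_{k+1}\setminus B_k}\|u_j\|^2\le\theta\sum_{i\in B_k}\|u_i\|^2.$$

Otherwise the sum of $\|u_i\|^2$ over $B_r$ would exceed $(1+\theta)^r/K^2\ge f(r)$.

The sum of $\|Au\|^2$ over the matrices $A=e_\alpha e_\beta^T-e_\beta e_\alpha^T$, $\alpha<\beta$, equals $(p-1)\|u\|^2$. So for one such $A$, the last inequality holds with every $u_i$ replaced by $Au_i$, and with a positive right-hand side.

Let $Z$ agree with $VA$ on $B_k$ and vanish elsewhere. By (1), $R_V^*Z$ is supported on the edges from $i\in B_k$ to $j\notin B_k$. Its elements there have absolute value $|u_i^TAu_j|/2\le\|Au_j\|/2$. Therefore

$$\|R_V^*Z\|^2\le\tfrac12\Delta\theta\|Z\|^2=\|Z\|^2/(2K^2). \tag{16}$$

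We can choose at least $n/f(2r)$ centers whose balls of radius $r$ are disjoint. The corresponding matrices $Z$ have disjoint supports, and so do their images. Thus (16) holds on a subspace of dimension at least $n/f(2r)$.

The range of $R_V$ has codimension $o(n)$, so for large $n$ it contains a nonzero $Z$ from this subspace. But on that range $\|R_V^*Z\|\ge\|Z\|/K$, which contradicts (16). □

**Example 2** Consider a fixed centrally symmetric stencil with $2s+1$ points, $s\ge1$, on growing cubes in $\mathbb Z^d$. Then $\dim\mathcal S=(s+1)n-o(n)$. In the lexicographic order, each vertex has at most $s$ later neighbors. A generic $V$ with $s+1$ columns therefore determines $T$ row by row, and $\rho=s+1$ for large cubes. By Theorems 5 and 6, exactly $s+2$ differences are needed for a bounded condition number.

**Example 3** Consider triangulations of a disc with a common growth $f$ and $o(n)$ boundary vertices. Euler's formula gives $\dim\mathcal S=4n-o(n)$. Every planar graph has $\rho\le4$ [8, proof of Corollary 3.11]. Hence exactly five differences are needed for a bounded condition number, however irregular the triangulations are otherwise.

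## 4 Implementation notes and conclusions

The band estimate (5) is computed in the following way.

1. Form the columns of $V$ from (4) and choose the signs $D$.
2. Approximate $GDV$ by $p$ gradient differences, and multiply the result by $D$ from the left.
3. Read off the diagonal and solve (7) along each two-colored path.
4. Multiply the result by $D$ on both sides.

Apart from the gradient evaluations, this takes $O(nb)$ operations. Outside the range of Theorem 4(b), positive definiteness should still be tested during the Choleski decomposition, as in [11].

The table collects the exact numbers of differences for a fixed type of pattern and $n\to\infty$.

| Pattern | Needed to determine $T$ | Needed for bounded $\kappa(V)$ |
|---|---|---|
| tridiagonal | 2 | 3 |
| pentadiagonal | 3 | 4 |
| half-bandwidth $b$ | $b+1$ | $b+2$ |
| 5-point stencil | 3 | 4 |
| 27-point stencil | 14 | 15 |
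| triangulations of Example 3 | 4 | 5 |

The results have the following limits. Theorem 1 concerns the Frobenius error of the estimate, not the number of conjugate gradient iterations, and we report no numerical experiments. The constant in Theorem 5 comes from a finiteness argument and is not explicit. Theorem 6 concerns $\kappa(V)$ only, not the factor $\gamma$. We do not know whether the growth assumption in Theorem 5 can be weakened to bounded degree.
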